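# A short convergence proof for a predictor-corrector method for regularized nonconvex set-valued mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence theorem of Ansari and Balooee for a predictor-corrector method on a uniformly prox-regular set in finite dimensions. The assumptions are theirs: a solution exists, the mixed term is continuous, the operator is Lipschitz, its selected values are bounded, the step size is small, and a three-point monotonicity condition holds. The constant in this condition depends on a solution, and we require the condition at every solution. A single inequality, used twice, shows that the iterates and the selected values both converge, eventually at a geometric rate. An example shows that the theorem is false if the condition is required at only one solution.

**Keywords** Set-valued mixed variational inequalities · Prox-regularity · Predictor-corrector method · Fejér monotonicity · Error bound

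**Mathematics Subject Classification** 47J20 · 47J25 · 49J40 · 47H04 · 65K15

## 1 Introduction

The auxiliary principle technique of Glowinski et al. [9] replaces a variational inequality by a sequence of simpler ones. The uniformly prox-regular sets of Clarke et al. [7] and Poliquin et al. [13] allow it to be used without convexity. Pang et al. [12] proposed a predictor-corrector method for set-valued problems on such sets. Ansari and Balooee [3] found errors in that work and gave a corrected three-step method; related schemes appear in [2, 4]. The main result of [3], Theorem 3.1 there, asserts that the iterates $u_n$ and the selected values $u_n^*\in T(u_n)$ converge to a solution.

The only earlier proof known to us is the one in [3]. It estimates the three steps separately and then passes to a cluster point. Two points in it need attention. First, it does not establish convergence of the whole sequence $\{u_n^*\}$. Second, its monotonicity hypothesis involves "the solution", although solutions need not be unique, and the proof uses this hypothesis again at a second solution. We therefore read the hypothesis as applying to every solution. With that reading we prove the full conclusion. With the weaker reading, in which one solution suffices, the statement is false.

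Our proof merges the three steps into one sequence and rests on one inequality containing a free point $m\in K$. Taking $m$ to be the current iterate gives the Fejér argument of [3] in a few lines (see [5, Chapter 5] for the general principle). Moving $m$ a little toward the limit gives an error bound, hence a geometric rate, hence convergence of $\{u_n^*\}$. Deducing a rate from an error bound is classical [10]. What we add is that the hypotheses of [3] already imply such a bound.

Section 2 contains one elementary lemma, and Sect. 3 proves the theorem. Section 4 discusses the proof in [3] and gives the counterexample. It is not needed for Sect. 3.

## 2 Preliminaries and basic facts

Let $\mathcal H$ be a finite dimensional real Hilbert space and $K\subseteq\mathcal H$ a nonempty closed set. We write $P_K(p)$ for the set of points of $K$ nearest to $p$. The family of nonempty closed bounded subsets of $\mathcal H$ is denoted by $CB(\mathcal H)$, and its Hausdorff metric by $M$.

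**Definition 2.1** A vector $\zeta$ is a *proximal normal* to $K$ at $x\in K$ if $x\in P_K(x+\lambda\zeta)$ for some $\lambda>0$. For $r\in(0,+\infty]$, the set $K$ is *uniformly $r$-prox-regular* if every such pair $x,\zeta$ satisfies
$$\langle\zeta,v-x\rangle\le\frac{\|\zeta\|}{2r}\|v-x\|^2,\qquad\forall v\in K.\tag{2.1}$$

Chords of such a set stay close to it. This is well known in sharper forms [8, 15], and the following version is enough for us.

**Lemma 2.1** *Let $K$ be uniformly $r$-prox-regular, $x,u\in K$, $p\in[x,u]$ and $m\in P_K(p)$. Then $\|p-m\|\le 2\|x-u\|^2/r$.*

*Proof* Put $a=\|x-u\|$ and $e=p-m$. Since $\|e\|\le\|p-x\|\le a$, both $x$ and $u$ lie within $2a$ of $m$. As $e$ is a proximal normal at $m$, (2.1) gives $\langle e,v-m\rangle\le2\|e\|a^2/r$ for $v=x$ and $v=u$. The same bound then holds for $v=p$, where the left side is $\|e\|^2$. ∎

## 3 Main results

Let $K$ be uniformly $r$-prox-regular, $T:K\to CB(\mathcal H)$ and $\varphi:\mathcal H\to\mathbb R$. The problem studied in [3] asks for $u\in K$ and $u^*\in T(u)$ with
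$$\langle u^*,v-u\rangle+\frac{\|u^*\|}{2r}\|v-u\|^2+\varphi(v)-\varphi(u)\ge0,\qquad\forall v\in K.\tag{3.1}$$

The method of [3] passes from $u_n$ through two predictors $y_n,w_n$ to $u_{n+1}$, by the same rule each time. Set
$$x_{3n}=u_n,\qquad x_{3n+1}=y_n,\qquad x_{3n+2}=w_n,\qquad d_k=x_{k+1}-x_k,$$
and label the selected values in the same way. The method then reads as follows.

**Algorithm 3.1** [3, Algorithm 3.1] Fix $\rho>0$. The points $x_k\in K$ and $x_k^*\in T(x_k)$, $k\ge0$, satisfy
$$\langle x_k^*+\rho^{-1}d_k,\,v-x_{k+1}\rangle+\frac{\|x_k^*\|}{2r}\|v-x_{k+1}\|^2+\varphi(v)-\varphi(x_{k+1})\ge0,\qquad\forall v\in K,\tag{3.2}$$
together with the selection rule, based on Nadler's lemma [11],
$$\|x_{k+3}^*-x_k^*\|\le\Big(1+\frac1{1+\lfloor k/3\rfloor}\Big)M\big(T(x_{k+3}),T(x_k)\big).\tag{3.3}$$

As in [3], we study sequences satisfying these relations and take their existence as given.

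**Definition 3.1** [3] The operator $T$ is *$M$-Lipschitz continuous* with constant $\delta$ if $M(T(x),T(v))\le\delta\|x-v\|$ for all $x,v\in K$. For $\alpha,\beta>0$, it is *partially $(\alpha,\beta)$-mixed relaxed and strongly monotone of type (I)* if
$$\langle x^*-v^*,z-v\rangle\ge-\alpha\|z-x\|^2+\beta\|z-v\|^2\tag{3.4}$$
for all $x,v,z\in K$, $x^*\in T(x)$ and $v^*\in T(v)$.

The case $z=x$ of (3.4) says that $T$ is $\beta$-strongly monotone.

**Definition 3.2** Fix $\alpha>0$ and suppose that $S=\sup_k\|x_k^*\|$ is finite. A solution $(u,u^*)$ of (3.1) is *admissible* if (3.4) holds for some $\beta>0$ with $\beta\ge(\|u^*\|+S)/(2r)$.

The hypothesis of [3, Proposition 3.1] is this condition, with $\beta$ equal to $(\|u^*\|+S)/(2r)$.

**Proposition 3.1** *If $(u,u^*)$ is admissible, then for all $k\ge0$, $m\in K$ and $m^*\in T(m)$,*
$$\langle x_k^*-m^*,x_{k+1}-u\rangle\le\alpha\|x_{k+1}-m\|^2+\rho^{-1}\langle d_k,u-x_{k+1}\rangle.\tag{3.5}$$

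*Proof* Adding (3.1) with $v=x_{k+1}$ to (3.2) with $v=u$ gives
$$\langle x_k^*-u^*,x_{k+1}-u\rangle\le\beta\|x_{k+1}-u\|^2+\rho^{-1}\langle d_k,u-x_{k+1}\rangle.$$
Now subtract (3.4), written for $(x,v,z)=(m,u,x_{k+1})$. ∎

**Theorem 3.1** *Let $\mathcal H$ be finite dimensional, $\varphi$ continuous and $T$ $M$-Lipschitz continuous with constant $\delta$. Let the sequences of Algorithm 3.1 have $S<\infty$, and let $\rho\in(0,\frac1{2\alpha})$. Suppose that (3.1) has a solution and that its solutions are admissible. Then $u_n\to\hat u$ and $u_n^*\to\hat u^*$, where $\hat u\in K$, $\hat u^*\in T(\hat u)$ and $(\hat u,\hat u^*)$ solves (3.1). Both errors are $O(q^n)$ for some $q\in(0,1)$.*

*Proof* *Step 1: the iterates converge.* Let $(u,u^*)$ be a solution and put $a_k=\|x_k-u\|$. Take $(m,m^*)=(x_k,x_k^*)$ in (3.5). Since $2\langle d_k,u-x_{k+1}\rangle=a_k^2-a_{k+1}^2-\|d_k\|^2$, we get
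$$a_{k+1}^2\le a_k^2-(1-2\alpha\rho)\|d_k\|^2.\tag{3.6}$$
Thus $\{x_k\}$ is bounded and $d_k\to0$. Let $(\hat u,\hat u^*)$ be a cluster point of the bounded sequence $\{(u_n,u_n^*)\}$. Then $\hat u\in K$, and $\hat u^*\in T(\hat u)$ because $\operatorname{dist}(u_n^*,T(\hat u))\le\delta\|u_n-\hat u\|$. Passing to the limit in (3.2) shows that $(\hat u,\hat u^*)$ is a solution. From now on take $(u,u^*)=(\hat u,\hat u^*)$. By (3.6), $a_k$ decreases to $0$.

*Step 2: there is $C\ge1$ with $a_k\le C\|d_k\|$ for all large $k$.* Otherwise $a_k>0$ and $\|d_k\|=o(a_k)$ along a subsequence, to which we restrict $k$. Fix $t$ with $0<t<\min\{1,\beta/\alpha\}$. Choose
$$m\in P_K\big((1-t)x_k+tu\big),$$
and let $m^*$ be a point of $T(m)$ nearest to $x_k^*$. Since $a_k\to0$, Lemma 2.1 gives $x_k-m=t(x_k-u)+o(a_k)$. Hence
$$x_{k+1}-u=t^{-1}(x_k-m)+o(a_k),\qquad\|x_k^*-m^*\|\le\delta\|x_k-m\|=O(a_k).$$
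By strong monotonicity, the left side of (3.5) is
$$t^{-1}\langle x_k^*-m^*,x_k-m\rangle+o(a_k^2)\ \ge\ \beta t\,a_k^2+o(a_k^2).$$
The right side is $\alpha t^2a_k^2+o(a_k^2)$. Therefore $\beta\le\alpha t$, contrary to the choice of $t$.

*Step 3: the selected values converge.* By Step 2 and (3.6),
$$a_{k+1}^2\le\big(1-(1-2\alpha\rho)C^{-2}\big)a_k^2$$
for large $k$. So $\|u_n-u\|=O(q^n)$ for some $q\in(0,1)$, and (3.3) yields
$$\|u_{n+1}^*-u_n^*\|\le2\delta\|u_{n+1}-u_n\|=O(q^n).$$
Summing, we see that $\{u_n^*\}$ converges with error $O(q^n)$. Its limit is its cluster point $\hat u^*$. ∎

**Remark 3.1** Suppose that only one solution $(u,u^*)$ is known to be admissible. Step 1 still shows that $\{(u_n,u_n^*)\}$ is bounded and that all its cluster points are solutions. The full conclusion also remains true in each of the following cases.

(a) $\|u^*\|\ge\liminf_n\|u_n^*\|$. Then some cluster point is admissible, which is all that the proof uses.

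(b) $u$ is a cluster point of $\{u_n\}$, as happens when the solution is unique. Then $a_k\to0$, and Steps 2 and 3 apply to $(u,u^*)$ itself.

(c) $K$ is convex. Then $m=(1-t)x_k+tu$, so Step 2 does not need $a_k\to0$. Again Steps 2 and 3 apply to $(u,u^*)$.

The case $\varphi\equiv0$ of Theorem 3.1 gives [3, Theorem 4.2], with the same reading of its hypothesis.

## 4 Some comments on the original statement and proof

After (3.23) in [3], the relation $\|u_{n_i+1}^*-u_{n_i}^*\|\to0$ is taken to imply that $\{u_{n_i}^*\}$ is a Cauchy sequence. This inference is not valid. Compactness supplies a convergent subsequence, but the theorem concerns the whole sequence. Nor is $T$ forced to be single-valued: on $K=\mathbb R\times\{0\}$, the operator $T(s,0)=\{s\}\times[-1,1]$ satisfies (3.4) with $\alpha=\beta=\frac12$. Steps 2 and 3 above fill this gap.

Inequality (3.26) in [3] applies Proposition 3.1 of that paper to the cluster point $(\hat u,\hat u^*)$. It therefore needs this second solution to be admissible. The next example shows that one admissible solution is not enough in general.

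The example uses a slow spiral, a familiar device for descent methods [1]. Tao [14] recently fitted problem data to such a spiral for a splitting method. Brito et al. [6, Sect. 4.4] found a similar distinction between one zero and all zeros for the proximal point algorithm.

**Example 4.1** We construct a uniformly $1$-prox-regular set $K\subset\mathbb R^7$, a single-valued Lipschitz operator $T$, a continuous $\varphi$, and a run of Algorithm 3.1 with $\rho<\frac1{2\alpha}$ and $S=1$. The pair $(0,0)$ will be a solution, and (3.4) will hold with $\beta=\frac12=(0+S)/(2r)$. Nevertheless $\{u_n\}$ will not converge.

*The set.* Let $D=\{(s,\eta)\in\mathbb R\times\mathbb R^3:\|\eta\|\le s\le1\}$ and
$$K=G(D),\qquad G(s,\eta)=\big(s,\tfrac12s^2,\eta,\tfrac12\eta_3^2,0\big).$$
We write $s=s(x)$ and $\eta=\eta(x)$ for $x=G(s,\eta)$. We identify $\eta$ with $(0,0,\eta,0,0)$ and denote the standard basis by $e_1,\dots,e_7$.

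Let $\zeta$ be a proximal normal at $G(p)$, and let $p'\in D$. Since $D$ is convex, differentiation along $[p,p']$ gives $\langle\zeta,G'(p)(p'-p)\rangle\le0$. Also
$$\|G(p')-G(p)-G'(p)(p'-p)\|\le\tfrac12\|p'-p\|^2\le\tfrac12\|G(p')-G(p)\|^2.$$
Hence (2.1) holds with $r=1$.

*The operator.* On $K$ define
$$\xi(x)=\big(\tfrac12\|x\|^2-\tfrac s4\big)e_1+\tfrac14\eta,\qquad W(x)=s(1-s)\big((1+4s)e_1-6e_2\big),$$
$$T(x)=x-\xi(x)+NW(x)+s\sqrt{\max\{1-\|x-\xi(x)\|^2,\tfrac18\}}\;e_7,$$
with $N$ chosen below. Then $T$ is Lipschitz and $T(0)=0$. The last term is orthogonal to $K$ and only adjusts $\|T\|$.

For $x,v,z\in K$ we have
$$\langle T(x)-T(v),z-v\rangle=\tfrac12\|z-v\|^2-\tfrac12\|z-x\|^2+E(x,v,z)+N\langle W(x)-W(v),z-v\rangle,\tag{4.1}$$
where $E(x,v,z)=\frac12\|x-v\|^2-\langle\xi(x)-\xi(v),z-v\rangle$. Put $\Delta=|s(x)-s(v)|$ and $\omega=\Delta^2(1-\Delta)$. Below, $L$ and $C$ are large constants independent of $N$.

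Direct expansion gives $\langle W(x)-W(v),x-v\rangle=\Delta^2(1-\Delta^2)\ge\omega$. Since $W$ depends only on $s$ and vanishes at $s=0$ and $s=1$,
$$\|W(x)-W(v)\|\le L\min\{\Delta,1-\Delta\}\le L\sqrt{2\omega}.$$
It follows that
$$\langle W(x)-W(v),z-v\rangle\ge\tfrac12\omega-L^2\|z-x\|^2.\tag{4.2}$$

We claim next that
$$E(x,v,z)\ge-C\big(\omega+\|z-x\|^2\big).\tag{4.3}$$
If $\Delta\le\frac12$, then $\Delta^2\le2\omega$, and (4.3) follows from
$$E\ge\tfrac14\|x-v\|^2-L\|x-v\|(\Delta+\|z-x\|)\ge-L^2(\Delta+\|z-x\|)^2.$$
If $\Delta>\frac12$, then $1-\Delta\le4\omega$. One of $x,v$ lies within $O(1-\Delta)$ of $0$, and the other lies within $O(1-\Delta)$ of the face $F=\{x\in K:s(x)=1\}$. As $E$ is Lipschitz on $K^3$, it suffices to show that $E(x,0,z)\ge0$ and $E(0,x,z)\ge0$ for $x\in F$ and $z\in K$. For $x\in F$ we have $\frac12\|x\|^2-\frac14\ge\frac14$ and $|\langle\eta(x),\eta(z)\rangle|\le s(z)\le1$. Therefore
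$$0\le\langle\xi(x),z\rangle\le\tfrac12\|x\|^2,\qquad\forall z\in K.$$
Both inequalities follow, because
$$E(x,0,z)=\tfrac12\|x\|^2-\langle\xi(x),z\rangle,\qquad E(0,x,z)=\tfrac12\|x\|^2-\langle\xi(x),x\rangle+\langle\xi(x),z\rangle.$$

Take $N=2C$. By (4.1)–(4.3), condition (3.4) holds with $\beta=\frac12$ and $\alpha=\frac12+C+NL^2$. Fix $\rho\in(0,\frac1{2\alpha})$, so that $\rho<1$, and put $\kappa=\rho^{-1}-\frac34$.

*The sequence.* For $\theta\ge2$ let
$$\sigma(\theta)=\big(\sqrt{1-\theta^{-2}}\cos\theta,\ \sqrt{1-\theta^{-2}}\sin\theta,\ \theta^{-1}\big),\qquad\gamma(\theta)=G(1,\sigma(\theta)).$$
Then $\|\sigma\|=1$ and $\frac12\|\gamma\|^2=\frac98+f$, where $f(\theta)=\frac18\theta^{-4}$. The derivatives $\sigma''$ and $\gamma''$ are bounded, and $\|\sigma'\|,\|\gamma'\|\to1$ as $\theta\to\infty$. Moreover $\|\gamma-\xi(\gamma)\|^2\to\frac{53}{64}<\frac78$, so $\|T(\gamma(\theta))\|=1$ for large $\theta$.

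For large $k$ set
$$\theta_k=(3k/\kappa)^{1/6},\qquad x_k=\gamma(\theta_k),\qquad\sigma_k=\sigma(\theta_k),\qquad f_k=f(\theta_k).$$
The increments $\tau_k=\theta_{k+1}-\theta_k$ decrease and satisfy $\tau_k\sim(2\kappa\theta_k^5)^{-1}$. Hence
$$f'(\theta_{k+1})\sim-\kappa\tau_k,\qquad f_k-f_{k+1}\sim\kappa\tau_k^2,\qquad\|d_k\|\sim\|\sigma_{k+1}-\sigma_k\|\sim\tau_k.$$
Define
$$Q_k(v)=\langle T(x_k)+\rho^{-1}d_k,v-x_{k+1}\rangle+\tfrac12\|v-x_{k+1}\|^2.$$
For $v\in K$ this equals
$$\tfrac12\|v\|^2-\tfrac12\|x_{k+1}\|^2+\langle(\rho^{-1}-1)d_k-\xi(x_k),\,v-x_{k+1}\rangle.$$
We show that $Q_k(0)\ge0$ and $Q_k(x_j)\ge0$ for all large $j$ and $k$. First,
$$Q_k(0)=\rho^{-1}(f_k-f_{k+1})-\tfrac12(\rho^{-1}-1)\|d_k\|^2-\tfrac18\|\sigma_{k+1}-\sigma_k\|^2\sim\kappa\big(\rho^{-1}-\tfrac12\big)\tau_k^2>0.$$

Next, $Q_k(x_{k+1})=0$. For $j\ne k+1$ put
$$\ell=\|\sigma_j-\sigma_{k+1}\|,\qquad h=\theta_j-\theta_{k+1},\qquad b_k=(\rho^{-1}-1)d_k+\tfrac14(\sigma_{k+1}-\sigma_k).$$
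Then
$$Q_k(x_j)=\tfrac18\ell^2+R,\qquad R=f_j-f_{k+1}+\langle b_k,x_j-x_{k+1}\rangle.$$
It is enough to prove that $R=o(\ell^2)$ uniformly as $\min\{j,k\}\to\infty$.

If $|h|\le\pi$, then $\ell\ge|h|/2$ and $|h|\ge\tau_{k+1}\sim\tau_k$. Since $f''\to0$, $b_k\to0$ and $\langle b_k,\gamma'(\theta_{k+1})\rangle\sim\kappa\tau_k$, Taylor's formula gives
$$R=\big(f'(\theta_{k+1})+\langle b_k,\gamma'(\theta_{k+1})\rangle\big)h+o(h^2)=o(\tau_k)|h|+o(h^2)=o(\ell^2).$$

If $|h|>\pi$, let $\vartheta=\min\{\theta_j,\theta_{k+1}\}$. Then $\ell\ge|\theta_j^{-1}-\theta_{k+1}^{-1}|\ge\vartheta^{-2}$. Furthermore
$$|f_j-f_{k+1}|\le\tfrac12\vartheta^{-3}\ell,\qquad\|b_k\|=O(\vartheta^{-5}),\qquad\|x_j-x_{k+1}\|\le2\ell.$$
So $R=O(\vartheta^{-3}\ell)=O(\ell^2/\vartheta)$.

*The function $\varphi$.* Choose $k_0$ such that $\|T(x_k)\|=1$, $Q_k(0)\ge0$ and $Q_k(x_j)\ge0$ whenever $j,k\ge k_0$. Define
$$\varphi(v)=\max\Big\{0,\ \sup_{k\ge k_0}\big(-Q_k(v)\big)\Big\},\qquad v\in\mathbb R^7.$$
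The quadratics $Q_k$ have bounded coefficients, so $\varphi$ is finite and continuous. It vanishes at $0$ and at every $x_j$ with $j\ge k_0$.

Consequently $(0,0)$ solves (3.1). Also $Q_k(v)+\varphi(v)-\varphi(x_{k+1})\ge0$ for all $v$ and all $k\ge k_0$, which is (3.2). Rule (3.3) is automatic for a single-valued operator. Thus $\{x_{k_0+k}\}_{k\ge0}$ is a run of Algorithm 3.1 with $S=1$.

Finally, $\theta_k\to\infty$ and $\tau_k\to0$. Hence $u_n=x_{k_0+3n}$ accumulates at every point of the circle $\{G(1,(\cos\theta,\sin\theta,0)):\theta\in\mathbb R\}$, and it does not converge.

## References

1. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**(2), 531–547 (2005)
2. Ansari, Q.H., Balooee, J.: Predictor-corrector methods for general regularized nonconvex variational inequalities. J. Optim. Theory Appl. **159**, 473–488 (2013)
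3. Ansari, Q.H., Balooee, J.: Auxiliary principle technique for solving regularized nonconvex set-valued mixed variational inequalities. Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat. **113**(2), 1101–1119 (2019)
4. Ansari, Q.H., Balooee, J., Petruşel, A.: Some remarks on regularized multivalued nonconvex equilibrium problems. Miskolc Math. Notes **18**(2), 573–593 (2017)
5. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
6. Brito, J.M.M., Lara, F., Yuan, J.: Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm. arXiv:2611.23997 (2026)
7. Clarke, F.H., Stern, R.J., Wolenski, P.R.: Proximal smoothness and the lower-$C^2$ property. J. Convex Anal. **2**, 117–144 (1995)
8. Colombo, G., Thibault, L.: Prox-regular sets and applications. In: Gao, D.Y., Motreanu, D. (eds.) Handbook of Nonconvex Analysis and Applications, pp. 99–182. International Press, Boston (2010)
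9. Glowinski, R., Lions, J.L., Trémolières, R.: Numerical Analysis of Variational Inequalities. North-Holland, Amsterdam (1981)
10. Luo, Z.-Q., Tseng, P.: Error bounds and convergence analysis of feasible descent methods: a general approach. Ann. Oper. Res. **46**, 157–178 (1993)
11. Nadler, S.B.: Multi-valued contraction mappings. Pac. J. Math. **30**, 475–488 (1969)
12. Pang, L.P., Shen, J., Song, H.-S.: A modified predictor-corrector algorithm for solving nonconvex generalized variational inequalities. Comput. Math. Appl. **54**, 319–325 (2007)
13. Poliquin, R.A., Rockafellar, R.T., Thibault, L.: Local differentiability of distance functions. Trans. Am. Math. Soc. **352**, 5231–5249 (2000)
14. Tao, M.: Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods. arXiv:2608.20859 (2026)
15. Vial, J.-P.: Strong and weak convexity of sets and functions. Math. Oper. Res. **8**, 231–259 (1983)
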